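# Converse Duality for Bounded Concave Maximizations with Respect to Cones

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Dual problems whose variables are matrices or linear operators have a long history in vector optimization. Linear problems were treated by Gale, Kuhn, and Tucker [6], Isermann [10], and Boţ, Grad, and Wanka [4], concave problems in finite dimensions by Tanino and Sawaragi [17], and concave problems in normed spaces by Corley [5]. Converse duality, the assertion that dual optimal values are primal optimal, is available in the linear theory. For nonlinear problems it was obtained by Jahn [11] and Nakayama [15], whose duals admit bounds on the Lagrangian that need not be values of it. Hamel and Löhne [9] give a duality between sets. Maximal points that are not proper have been reached through lexicographic orders [13] and set-valued multipliers [7, 8]. The book [3] surveys the subject.

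The present paper concerns the two duals of [5], whose values are the weak and the strong supremal elements of the Lagrangian. For the weak dual, Corley showed that primal optimal values are dual optimal, but in the other direction he obtained only an incomparability. For the strong dual, which corresponds to Pareto optimality, he obtained only the weak duality inequality. Two main results are proved here for feasible concave problems with bounded data and a closed pointed ordering cone in a Banach space. Neither requires properness, and for the strong dual the cone needs no interior or base.

The first result (Theorems 3 and 4) assumes either that the domain is weakly compact and the data are continuous, or that the cone is fully regular and the problem satisfies a closedness condition. If some constraint is a nontrivial equality, then every vector that no feasible point attains or exceeds is a value of the strong dual. Otherwise the same is true among the vectors that can be attained or exceeded once the constraints are dropped. Within this range, converse duality follows, and the strong dual determines the entire Pareto set. Full regularity is necessary for this description to hold for all closed problems (Theorem 5), and the restriction on the range cannot be omitted.

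The second result (Corollary 2) concerns continuous problems on compact sets with finitely many equality constraints and the usual interior condition. The primal and strong dual optimal sets coincide for all such problems if and only if the cone has no facet, in the sense of Definition 3. They therefore always coincide for the usual orders of $\ell^p$ and $L^p[0,1]$ with $1\le p<\infty$, of $c_0$, and of $C[0,1]$. For every nontrivial closed pointed cone in $R^m$, $m\ge2$, they can differ.

## 2. PRELIMINARIES

Let $X$ and $Z$ be real normed spaces and $Y$ a real Banach space, with zero elements written $\theta$. Let $C\ne\{\theta\}$ be a closed pointed convex cone in $Y$, and let $D$ be a closed convex cone in $Z$, possibly $\{\theta\}$. The interior and closure of a set $B$ are $B^\circ$ and $\overline B$.

**Definition 1.** Write $y\le y'$, $y<y'$, or $y\ll y'$ when $y'-y$ lies in $C$, $C\setminus\{\theta\}$, or $C^\circ$, respectively. For $B\subset Y$, let $\max B$ consist of the $y\in B$ such that no $y'\in B$ satisfies $y<y'$. Define $\min B$ symmetrically, and put $\sup B=\max\overline B$. Using $\ll$ in place of $<$ gives $\operatorname{wmax}$, $\operatorname{wmin}$, and $\operatorname{wsup}$.

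The cone $C^+$ consists of the $l\in Y^*$ that are nonnegative on $C$, and $B^+(Z,Y)$ consists of the bounded linear $s:Z\to Y$ with $s(D)\subset C$. A function $h$ on a convex set is *$C$-concave* if
$$h(\mu x+(1-\mu)x')-\mu h(x)-(1-\mu)h(x')\in C\qquad(0\le\mu\le1).$$
The cone $D^+$ and $D$-concavity are defined in the same way.

**Definition 2** [12]. The cone $C$ is *fully regular* if every norm bounded increasing sequence converges.

This holds whenever $Y$ is finite dimensional. It holds for the positive cone of a Banach lattice exactly when the lattice contains no copy of $c_0$ [14], and thus in $\ell^p$ and $L^p$ for $1\le p<\infty$.

**Definition 3.** A *facet* of $C$ is a set $\Phi=C\cap\ker l\neq\{\theta\}$, with $l\in C^+$ nonzero, such that $\Phi-\Phi$ is a closed subspace of finite codimension in which $\Phi$ has nonempty interior.

Four properties of cones will be used. The first belongs to the existence theory for maximal elements [1]. The third is a case of the description of compactly epi-Lipschitzian convex sets in [2]. Short proofs are included.

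**Property 1.** If $C$ is fully regular, every nonempty closed bounded set has a maximal element. If not, there is a bounded sequence $\theta<y_1<y_2<\cdots$ with no convergent subsequence.

*Proof.* Let $C$ be fully regular. A bounded chain is a Cauchy net, since otherwise it would contain a divergent increasing sequence. Its limit is an upper bound, so Zorn's lemma applies.

For any $C$, a subsequential limit of an increasing sequence is its least upper bound and hence is unique. A divergent increasing sequence therefore has a subsequence with no limit point. Delete repetitions and translate. ∎

**Property 2.** Let $h$ be continuous and $C$-concave on a weakly compact convex set. If $h(x_n)\ge y_n\to y$, then $h(x)\ge y$ at every weak cluster point $x$ of $(x_n)$. The corresponding statement holds for $D$.

*Proof.* For $l\in C^+$, the function $lh$ is continuous and concave, hence weakly upper semicontinuous. Thus $l(h(x)-y)\ge0$ for all $l\in C^+$, and $C$ is closed. ∎

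**Property 3.** Let $H_0$ be a Banach space with closed unit ball $B$. Suppose that $B\subset\Sigma+\Phi$, where $\Sigma\subset H_0$ is compact and $\Phi\subset H_0$ is a closed convex cone. Then $N=\Phi-\Phi$ is closed and of finite codimension, and $\Phi$ has nonempty interior in $N$.

*Proof.* Choose a polytope $\Pi$ containing $\theta$ with $\Sigma\subset\Pi+\frac12B$. Iteration gives $B\subset2\Pi+\Phi+2^{-n}B$ for all $n$. Since $2\Pi+\Phi$ is closed, $B\subset2\Pi+\Phi$.

The algebraic quotient map $H_0\to H_0/N$ thus sends $B$ into a polytope. It follows that the quotient is finite dimensional and the map is bounded, so $N$ is closed.

Write the vertices of the polytope $2\Pi\cap N$ as $a_i-b_i$ with $a_i,b_i\in\Phi$, and put $b=\sum b_i$. Then
$$b+(B\cap N)\subset b+(2\Pi\cap N)+\Phi\subset\Phi.\qquad∎$$

**Property 4.**

(a) If $2\le\dim Y<\infty$, then $C$ has a facet.

(b) If $C-C$ is dense and $C^\circ=\emptyset$, then $C$ has no facet.

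(c) Let $T$ be a compact Hausdorff space with at least two points. The positive cone of $C(T)$ has a facet if and only if $T$ has an isolated point.

*Proof.* (a) Take a supporting functional at a nonzero boundary point of $C$.

(b) Suppose that $\Phi$ is a facet. The subspace $C-C$ contains $\Phi-\Phi$, so it is closed and equals $Y$. Choose $c_1,\dots,c_r\in C$ forming a basis modulo $\Phi-\Phi$. Then $\Phi+\sum[0,\infty)c_i$ is a subset of $C$ with nonempty interior, a contradiction.

(c) Let $S$ be the support of the measure $l$. Then $\Phi-\Phi$ is the space of functions vanishing on $S$, which has finite codimension exactly when $S$ is finite. The interior points of $\Phi$ in this space are its functions bounded away from zero off $S$. Such functions exist exactly when $S$ is open. ∎

## 3. THE PRIMAL AND DUAL PROBLEMS

Definitions 4–6 follow [5], with the standing assumptions of this paper added.

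**Definition 4 (Primal).** Let $A\subset X$ be convex, let $f:A\to Y$ be $C$-concave, and let $g:A\to Z$ be $D$-concave. Assume that $f(A)$ and $g(A)$ are bounded and that $E=A\cap g^{-1}(D)$ is nonempty. The primal problem is
$$\text{(P)}\qquad\underset{x\in A}{\text{maximize}}\ f(x)\quad\text{subject to}\quad g(x)\in D.$$
A point $x_0\in E$ is a *strong maximal point* if $f(x_0)\in\max f(E)$, and a *weak maximal point* if $f(x_0)\in\operatorname{wmax}f(E)$. Problem P is called *weakly compact* if $A$ is weakly compact and $f,g$ are norm continuous.

**Definition 5 (Saddlepoint).** Put $L(x,s)=f(x)+sg(x)$. A pair $(x_0,s_0)\in A\times B^+(Z,Y)$ is a *strong saddlepoint* if no $x\in A$ satisfies $L(x_0,s_0)<L(x,s_0)$ and no $s\in B^+(Z,Y)$ satisfies $L(x_0,s)<L(x_0,s_0)$.

**Definition 6 (Duals).** The sets of strong and weak dual values are
$$V=\bigcup_{s\in B^+(Z,Y)}\sup\,(f+sg)(A),\qquad V_w=\bigcup_{s\in B^+(Z,Y)}\operatorname{wsup}\,(f+sg)(A).$$
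The strong dual SD asks for $\min V$, and the weak dual WD asks for $\operatorname{wmin}V_w$.

Clearly $V\subset V_w$. Since $f(x)\le L(x,s)$ for feasible $x$, we have the weak duality relations [5, Theorem 3]:
$$\text{if }x\in E,\text{ then no }y\in V\text{ has }y<f(x),\text{ and no }y\in V_w\text{ has }y\ll f(x).\tag{1}$$

**Definition 7.** Put
$$K=\{(g(x)-d,\ f(x)-c):x\in A,\ d\in D,\ c\in C\},\qquad G=\{y:(\theta,y)\in\overline K\}.$$
The set $K$ is convex, and $G$ is a closed set containing $f(E)-C$. Problem P is *closed* if $G=f(E)-C$.

**Property 5.** Problem P is closed if it is weakly compact. It is also closed if $f(E)-C$ is closed and $\theta\in(g(A)-D)^\circ$.

*Proof.* The first assertion follows from Property 2. For the second, let $(z_n,y_n)\in K$ tend to $(\theta,y)$, and let $g(A)-D$ contain the closed ball of radius $r$ about $\theta$. When $z_n\neq\theta$, choose $w_n\in f(A)$ with $(-rz_n/\|z_n\|,w_n)\in K$. By convexity,
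$$\frac{ry_n+\|z_n\|w_n}{r+\|z_n\|}\in f(E)-C.$$
When $z_n=\theta$, this holds with any $w_n\in f(A)$. These vectors tend to $y$. ∎

**Definition 8.** Problem P *has an equality constraint* if some $v\in Z^*$ vanishes on $D$ but not on $g(A)$. The *range* of P is $U=Y$ if P has an equality constraint, and $U=f(A)-C$ otherwise.

In both cases $U-C=U$ and $f(E)\subset U$.

Inequalities can be turned into equalities. Suppose that P is weakly compact, $Z=R^k$ with $k\ge1$, and $g(A)$ meets $D^\circ$. The *slack form* of P is to maximize $f(x)$ over
$$A'=\{(x,z):x\in A,\ \|z\|\le1,\ g(x)-z\in D\}$$
subject to $z=\theta$. It is weakly compact and has the same feasible values as P. The values of its constraint function fill a neighborhood of $\theta$. Its multipliers carry no sign restriction.

## 4. SADDLEPOINT CONDITIONS

A *weight* for a point $x_0\in E$ is a nonzero $l\in C^+$ such that $x_0$ maximizes $lf$ on $E$. The usual construction of a strong saddlepoint needs a weight that is strictly positive on $C\setminus\{\theta\}$. This is the properness assumption. The following lemma describes what must happen when a multiplier fails to exist.

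**Lemma 1.** Let $A$ be weakly compact and convex, let $h:A\to Y$ be continuous and $C$-concave, and let $\gamma:A\to R$ be continuous and affine, with values of both signs. Suppose that

(i) no $x\in A$ has $\gamma(x)=0$ and $h(x)>\theta$;

(ii) for every $e\in Y$, some $x\in A$ has $h(x)+\gamma(x)e>\theta$.

Then there is a nonzero $l\in C^+$ with $lh(x)\le0$ whenever $\gamma(x)=0$. If $h(A)$ is relatively compact, $C$ has a facet.

*Proof.* Let $Y^+$ be the set of $e$ for which
$$h(x)+\gamma(x)e\ge\theta\tag{2}$$
holds at some $x$ with $\gamma(x)>0$. Define $Y^-$ likewise with $\gamma(x)<0$. Each contains the corresponding vectors $-h(x)/\gamma(x)$. By (i) and (ii), $Y^+\cup Y^-=Y$.

Both sets are convex. Indeed, let $(x_1,e_1)$ and $(x_2,e_2)$ satisfy (2), with $\gamma(x_1)$ and $\gamma(x_2)$ of the same sign, and let $e=\mu_1e_1+\mu_2e_2$ be a convex combination. Form the convex combination $x=\lambda_1x_1+\lambda_2x_2$ with $\lambda_i$ proportional to $\mu_i/|\gamma(x_i)|$. Then $\lambda_i\gamma(x_i)=\mu_i\gamma(x)$, so $(x,e)$ satisfies (2).

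The two sets are also disjoint. If $e$ lay in both, we could take a point given by (ii) and a point satisfying (2) with the opposite sign of $\gamma$. A convex combination of these would violate (i).

Let $Y_j^\pm$ be the part of $Y^\pm$ obtained from points with $|\gamma(x)|\ge1/j$. The function $\gamma$ is weakly continuous and bounded, so $Y_j^\pm$ is closed by Property 2. By Baire's theorem, $Y^+$ or $Y^-$ has an interior point. Hence there are a nonzero $l\in Y^*$ and a number $\alpha$ with $l\le\alpha$ on $Y^-$ and $l\ge\alpha$ on $Y^+$. Since $Y^++C\subset Y^+$, we have $l\in C^+$. Evaluating $l$ at $-h(x)/\gamma(x)$ gives
$$lh(x)+\alpha\gamma(x)\le0\tag{3}$$
when $\gamma(x)\ne0$. By continuity (3) holds throughout $A$, which proves the first assertion.

Put $H=\{e:l(e)=\alpha\}$ and $\Phi=C\cap\ker l$. For $e\in H$, relations (2) and (3) force $h(x)+\gamma(x)e\in\Phi$. In particular, (ii) shows that $\Phi\ne\{\theta\}$.

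By Baire's theorem in $H$, some $Y_j^\pm\cap H$ has nonempty interior in $H$. This set is contained in $\Sigma'\pm\Phi$, where $\Sigma'$ is the closure of
$$H\cap\{-h(x)/\gamma(x):|\gamma(x)|\ge1/j\}.$$
If $h(A)$ is relatively compact, $\Sigma'$ is compact. After a translation, a dilation, and possibly a change of sign, the hypothesis of Property 3 holds in $H_0=\ker l$. Thus $\Phi$ is a facet. ∎

**Theorem 1.** Let P be weakly compact, with $Z=R^k$, $D=\{\theta\}$, and $\theta\in g(A)^\circ$. Let $x_0$ be a strong maximal point, and assume one of the following:

(a) $x_0$ has no weight;

(b) $x_0$ has $k+1$ linearly independent weights;

(c) $f(A)$ is relatively compact and $C$ has no facet.

Then there is a strong saddlepoint $(x_0,s_0)$, and $f(x_0)\in V$.

*Proof.* Translate $f$ so that $f(x_0)=\theta$. It suffices to find a linear $s_0$ such that
$$\text{no }x\in A\text{ has }L(x,s_0)>\theta.\tag{4}$$
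Indeed, $L(x_0,s)=\theta$ for every $s$, so $(x_0,s_0)$ is then a strong saddlepoint. By Property 2, each point of the closure of $L(A,s_0)$ is attained or exceeded in $L(A,s_0)$. Hence (4) also gives $\theta\in V$.

Assume (a) or (c). Put $A_j=\{x\in A:g_i(x)=0\text{ for }i>j\}$, so that $A_0=E$ and $A_k=A$. We choose $e_1,\dots,e_k$ successively so that
$$h_j=f+g_1e_1+\cdots+g_je_j$$
has no value $>\theta$ on $A_j$. This holds for $j=0$. The function $g_j$ takes both signs on $A_j$, since $\theta\in g(A)^\circ$. If no suitable $e_j$ existed, Lemma 1 would apply on $A_j$ to $h_{j-1}$ and $g_j$. Because $h_{j-1}=f$ on $E$, it would supply a weight for $x_0$, and in case (c) it would supply a facet. So the construction continues to $j=k$, and $s_0z=\sum z_ie_i$ satisfies (4).

Assume (b), with weights $l_0,\dots,l_k$. The function $z\mapsto\sup\{l_if(x):x\in A,\ g(x)=z\}$ is finite and concave on $g(A)$ and vanishes at $\theta$. It has a supergradient at this interior point [16, Theorem 23.4]. Hence there are $u_i\in Z^*$ with $l_if+u_ig\le0$ on $A$.

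Choose $a_0,\dots,a_k$ spanning $Z^*$ with sum zero. By independence of the weights, there is an $s_0$ with $l_is_0=u_i+a_i$ for all $i$. If $L(x,s_0)>\theta$, then $a_ig(x)\ge0$ for all $i$, so $g(x)=\theta$. But then $x\in E$ and $f(x)>\theta$, a contradiction. Thus (4) holds. ∎

The condition on the cone in (c) is necessary.

**Theorem 2.** Suppose that $C$ has a facet. Then there is a problem P with $X$ finite dimensional, $A$ compact, $f$ and $g$ linear, $Z=R$, $D=\{0\}$, and $0\in g(A)^\circ$, for which $\max f(E)\not\subset V$.

*Proof.* Let $\Phi=C\cap\ker l$ be a facet, and let $b$ be interior to $\Phi$ in $\Phi-\Phi$. Choose a finite dimensional subspace $F$ containing $b$ with $F+(\Phi-\Phi)=\ker l$. Adding large multiples of $b$ shows that
$$\text{for every }y\in\ker l\text{ there is }w\in F\text{ with }w+y>\theta.\tag{5}$$
Fix $a\in Y$ with $l(a)=1$. In $X=F\times R^2$, put
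$$A=\{(w,r,t):\|w\|\le1,\ 0\le r\le1,\ -1\le t\le\sqrt r-\|w\|^2\},$$
$$f(w,r,t)=w-ra,\qquad g(w,r,t)=t.$$
The set $A$ is compact and convex, and $g(A)=[-1,1]$. If $t=0$ and $f(w,r,t)\ge\theta$, then applying $l$ gives $r=0$, whence $w=\theta$. Thus $\theta\in\max f(E)$.

A multiplier has the form $t\mapsto te$. Let $\sigma=1$ if $l(e)>0$, and let $\sigma=-1$ otherwise. The vector $y=\sigma e-|l(e)|a$ lies in $\ker l$, so we may choose $w$ as in (5). For small $\varepsilon>0$ the point $\varepsilon(w,|l(e)|,\sigma)$ belongs to $A$, and its Lagrangian value is $\varepsilon(w+y)>\theta$. Since $e$ was arbitrary, $\theta\notin V$. ∎

## 5. CONVERSE DUALITY RELATIONSHIPS

Separation yields bounds on the Lagrangian, whereas the duals of Definition 6 require supremal elements. The next lemma passes from the former to the latter by making the multiplier itself maximal with respect to $C$.

**Lemma 2.** Let $h:A\to Y$ and $\gamma:A\to R$ be bounded. Suppose that $l\in C^+$, $\beta\in R$, and $\delta>0$ satisfy
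$$lh(x)+\beta\gamma(x)\le-\delta\qquad(x\in A).\tag{6}$$
Let $\gamma(x_1)<0$ and put $e_1=h(x_1)/|\gamma(x_1)|$. Assume either that $C$ is fully regular, or that $A$ is weakly compact and $h+\gamma e$ is continuous and $C$-concave for every $e\ge e_1$. Then $\theta\in\sup(h+\gamma e)(A)$ for some $e\ge e_1$.

*Proof.* Let $M$ be the closure of $\{(\gamma(x),h(x)):x\in A\}$ in $R\times Y$. Because $\gamma$ is bounded,
$$\overline{(h+\gamma e)(A)}=\{w+te:(t,w)\in M\}.\tag{7}$$
Consider the set
$$Q=\{e\ge e_1:\ e=w/|t|\text{ for some }(t,w)\in M\text{ with }t<0\},$$
which contains $e_1$. For $e=w/|t|$ in $Q$, inequality (6) gives
$$l(e_1)\le l(e)\le\beta-\delta/|t|.$$
The numbers $|t|$ that occur are therefore bounded away from zero, so $Q$ is bounded and closed. Also $l(e)<\beta$, and consequently
$$l(w+te)\le l(w)+\beta t\le-\delta\qquad(e\in Q,\ (t,w)\in M,\ t\ge0).\tag{8}$$
For each $e\in Q$ the set (7) contains $\theta$.

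We claim that $Q$ has a maximal element. If $C$ is fully regular, this follows from Property 1. In the other case put
$$A_e=\{x\in A:h(x)+\gamma(x)e\ge\theta\}\qquad(e\in Q).$$
This set is closed and convex, hence weakly compact, and it is nonempty by Property 2. By (8), $\gamma<0$ on $A_e$. It follows that $A_{e'}\subset A_e$ when $e\le e'$. The sets corresponding to a chain in $Q$ thus have a common point $x$, and $h(x)/|\gamma(x)|$ is an upper bound of the chain in $Q$. Zorn's lemma proves the claim.

Let $e$ be maximal in $Q$, and suppose that $w+te>\theta$ for some $(t,w)\in M$. By (8), $t<0$. Then $w/|t|$ is an element of $Q$ greater than $e$, which is impossible. Hence $\theta$ is maximal in (7). ∎

**Theorem 3.** Suppose that $C$ is fully regular or that P is weakly compact. Then
$$U\setminus G\subset V.$$
Each of these dual values is obtained from a multiplier of rank at most two.

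*Proof.* Let $y\in U\setminus G$. Strict separation of $(\theta,y)$ from $\overline K$ gives $u\in D^+$, $l\in C^+$, and $\delta>0$ with
$$l(f(x)-y)+ug(x)\le-\delta\qquad(x\in A).\tag{9}$$

Suppose first that $y\le f(x_1)$ for some $x_1\in A$. Put $h=f-y$, $\gamma=ug$, and $\beta=1$. By (9), $\gamma(x_1)<0$, and so $e_1\ge\theta$. The function $h+\gamma e$ is therefore $C$-concave for $e\ge e_1$. Lemma 2 supplies an $e\in C$, and $sz=u(z)e$ is an element of $B^+(Z,Y)$ with $y\in\sup(f+sg)(A)$.

Suppose next that P has an equality constraint, given by $v$. The function $\gamma=vg$ is affine, since $\pm v\in D^+$. After changing the sign of $v$ if necessary, $\gamma$ is negative somewhere.

Fix $c>\theta$. Some element of $C^+$ is positive at $c$, because $C$ is closed and pointed. Add a small multiple of it to $l$. Since $f(A)$ is bounded, (9) persists with a smaller $\delta$. After rescaling $c$, we may thus assume that $l(c)=1$.

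Now $h=f+(ug)c-y$ is $C$-concave and satisfies (6) with $\beta=0$. Take $e$ from Lemma 2 and put
$$sz=u(z)c+v(z)e.$$
Then $s\in B^+(Z,Y)$, because $v$ vanishes on $D$, and $y\in\sup(f+sg)(A)$. ∎

Part (a) of the next theorem is converse duality for SD. Part (b) recovers every Pareto value from SD, including those that have no multiplier. Part (c) sharpens the incomparability in [5, Theorem 4(b)] within $U$.

**Theorem 4.** Suppose either that $C$ is fully regular and P is closed, or that P is weakly compact.

(a) We have $U\cap\min V=V\cap G\subset\max f(E)$. Each element of $V\cap G$ equals $f(x_0)$ for some strong saddlepoint $(x_0,s_0)$.

(b) A vector $y\in U$ belongs to $\max f(E)$ if and only if no vector $y'<y$ belongs to $V$ and every $y'\in U$ with $y'>y$ belongs to $V$.

(c) If $C^\circ\ne\emptyset$, then $U\cap\operatorname{wmin}V_w\subset\operatorname{wmax}(f(E)-C)$. In particular, each such dual value is attained or exceeded at a weak maximal point for P.

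*Proof.* In both cases $G=f(E)-C$. Since $G$ is closed and $U-C=U$, Theorem 3 shows that
$$y-\varepsilon c\in V\quad\text{for }y\in U\setminus G,\ c\in C,\text{ and all small }\varepsilon>0.\tag{10}$$

(a) By (10), $U\cap\min V\subset V\cap G$. Conversely, let $y\in G\cap\sup(f+s_0g)(A)$ with $s_0\in B^+(Z,Y)$. For some $x_0\in E$,
$$y\le f(x_0)\le L(x_0,s_0).$$
Maximality of $y$ forces equality throughout. Thus $s_0g(x_0)=\theta$, and $(x_0,s_0)$ is a strong saddlepoint. By (1), no feasible value is greater than $y$ and no element of $V$ is less than $y$. Hence $y\in\max f(E)$ and $y\in U\cap\min V$.

(b) Let $y\in\max f(E)$. No smaller vector lies in $V$, by (1). A greater vector of $U$ lies outside $G$, and hence in $V$ by Theorem 3.

Conversely, suppose that $y\in U$ has the two stated properties. By (10), $y\in G$. If $y<f(x)$ with $x\in E$, then $\frac12(y+f(x))$ would be an element of $V$ less than $f(x)$, contrary to (1). Thus $y\in\max f(E)$.

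(c) Let $y\in U\cap\operatorname{wmin}V_w$. Taking $c\in C^\circ$ in (10) shows that $y\in G$, so $y\le f(x_0)$ for some $x_0\in E$. By (1), no $x\in E$ has $y\ll f(x)$. Since $C+C^\circ\subset C^\circ$, both assertions follow. ∎

With an equality constraint $U=Y$, so Theorem 4 covers every dual optimal value. The same is true when the constraints are binding in the following sense.

**Corollary 1.** Under the hypotheses of Theorem 4, suppose that $C^\circ\neq\emptyset$ and $f(E)\subset f(A)-C^\circ$. Then
$$\min V\subset\max f(E),\qquad\operatorname{wmin}V_w\subset\operatorname{wmax}(f(E)-C).$$

*Proof.* Let $y\notin G$ and $c\in C^\circ$. There is a least $\lambda_0>0$ with $y-\lambda_0c\in G$. The open set $f(A)-C^\circ$ contains $G$ and lies in $U$. Therefore $y-\lambda c\in U\setminus G\subset V$ for some $\lambda\in(0,\lambda_0)$, and $y$ is optimal for neither dual. All dual optimal values thus lie in $G\subset U$, and Theorem 4 applies. ∎

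Combining Theorem 4 with Section 4 decides when the primal and dual optimal sets are equal.

**Corollary 2.** The following statements are equivalent.

(i) The cone $C$ has no facet.

(ii) The equality $\min V=\max f(E)$ holds for every weakly compact problem P with $f(A)$ relatively compact, $Z=R^k$ for some $k\ge1$, $D=\{\theta\}$, and $\theta\in g(A)^\circ$.

(iii) The equality holds for every such problem with $X$ finite dimensional and $k=1$.

*Proof.* For these problems $U=Y$, so $\min V=V\cap G\subset\max f(E)$ by Theorem 4(a). Under (i), Theorem 1(c) gives the reverse inclusion. Thus (i) implies (ii), which contains (iii). By Theorem 2, (iii) implies (i). ∎

Property 4 now yields the examples listed in the Introduction. Corollary 2 applies to inequality constraints through the slack form. It makes no assertion about nonnegative multipliers for the original inequalities.

It remains to show that full regularity cannot be weakened in Theorems 3 and 4.

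**Theorem 5.** Suppose that $C$ is not fully regular. Let $Z=R$, and let $D$ be either $\{0\}$ or $[0,\infty)$. There is a closed problem P for which the conclusions of Theorems 3 and 4(b) fail. If $C^\circ\ne\emptyset$, there is also a closed problem for which the conclusion of Theorem 4(c) fails.

*Proof.* Take $(y_n)$ from Property 1. Let $\Lambda$ be the convex set of finitely supported probability vectors in $\ell^1$. For $p\in\Lambda$, put $\varphi(p)=y_n$, where $n$ is the last index with $p_n>0$. On $A=[0,1]\times\Lambda$ consider
$$f(t,p)=\alpha(t)\varphi(p)-\beta(t)c,\qquad g(t,p)=t-1.$$
Here $c\in C$, and $\alpha,\beta$ are continuous, with $\alpha\ge0$ and $\alpha(1)=0$. As in [5], continuity of $f$ is not required.

At a proper convex combination of two points, $\varphi$ takes the larger of its two values. Hence $f$ is $C$-concave provided that it is $C$-concave in $t$ for each $p$. The only feasible value is $-\beta(1)c$, and $f(t,p)$ tends to it uniformly in $p$ as $t\to1$. Thus P is closed.

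The sequence $(y_n)$ is bounded and has no convergent subsequence, so every set $L(A,s)$ is closed. A value $L((t,p),s)$ with $\alpha(t)>0$ is not maximal, because $\varphi(p)$ can be increased.

First take $\alpha(t)=1-t$ and $\beta=0$. Then $f(E)=\{\theta\}$, $G=-C$, and $V\subset\{\theta\}$. The vector $y_1>\theta$ lies in $U\setminus G$ but not in $V$. This proves the first assertion.

Now let $c_1\in C^\circ$. Replacing $y_n$ by $y_n+(2-1/n)c_1$ and taking for $c$ a large multiple of $c_1$, we may assume that $\theta\ll y_1\ll y_2\ll\cdots\le c$. Put
$$\alpha(t)=t^2(1-t),\qquad\beta(t)=2-2\sqrt{1-t^2}.$$
Since $\alpha''\le2\le\beta''$ on $(0,1)$, the function $f$ is $C$-concave in $t$. Since $\alpha\le\beta$, we have $f\le\theta=f(0,p)$. Thus $\theta\in U$, and the zero multiplier shows that $\theta\in V_w$.

Consider any multiplier $z\mapsto ze$. Lagrangian values with $0<t<1$ are not weakly maximal. Neither is the value at $t=1$, because
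$$\alpha(t)y_n+2\sqrt{1-t^2}\,c-(1-t)e\gg\theta$$
for $t<1$ close to $1$. The value at $t=0$ is $-e$, and the values at small $t$ are $-e+te+O(t^2)$. Hence $-e$ is not weakly maximal when $e\gg\theta$.

No element of $V_w$ is therefore $\ll\theta$, and $\theta\in U\cap\operatorname{wmin}V_w$. But $f(E)=\{-2c\}$, so $\theta\notin f(E)-C$. ∎

## EXAMPLE

The example in [5] has weak dual optimal values outside $U$. The following one shows that the restriction to $U$ is also needed for SD. Let $X=Z=R$, $Y=R^2$, $C=R^2_+$, $D=[0,\infty)$, and
$$A=[0,1],\qquad f(x)=(x,x),\qquad g(x)=2-x-x^2.$$
Every point is feasible, $g(0)>0$, and $\max f(E)=\{(1,1)\}$. A multiplier is a pair $(s_1,s_2)$ of nonnegative numbers. For $s=(1,0)$ the Lagrangian is $(2-x^2,x)$, so $(2,0)\in V$.

A dual value less than $(2,0)$ would have second coordinate $x+s_2g(x)\le0$. This forces $x=0$ and $s_2=0$, and then $s_1<1$. But for such a multiplier both coordinates of the Lagrangian increase at $x=0$. Hence $(2,0)\in\min V$, although this vector is not a primal value. It lies outside $U=(1,1)-C$, as Theorem 4(a) requires.

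For the slack form of the same problem, $U=R^2$. Theorem 3, relation (1), and the zero multiplier give
$$V=\{(1,1)\}\cup\{(a_1,a_2):a_1>1\text{ or }a_2>1\},$$
so that $\min V=\{(1,1)\}=\max f(E)$.
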